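# Undecidability in Constrained Differential Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiplier network enforces each constraint with an extra neuron that integrates the violation. Platt and Barr proved local convergence for such networks and left global convergence open. This paper shows that convergence is undecidable, even on problems whose solution is known in advance. The multipliers can serve as the counters of a universal computer.

The first result concerns the Platt–Barr equations with one analog neuron, a strongly convex objective, and finitely many $C^2$ piecewise polynomial constraints. Given a counter machine and a bound on the gain, penalty and initial multipliers, we construct a feasible problem. If the machine halts, the network solves the problem from every initial position of the neuron. Otherwise it solves the problem from none.

The second result concerns two-state neurons, for which the multiplier method is the breakout algorithm for satisfiability. It is undecidable whether this algorithm, started with unit weights and all variables false, ever solves a given satisfiable formula. In both settings, the duration of successful runs has no computable bound.

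## 1. Introduction

A network that descends a fixed energy comes to rest, but it may do so with its constraints violated. Platt and Barr [1] attacked the problem

$$\text{minimize } f(x)\quad\text{subject to } g_\alpha(x)=0,\quad \alpha=1,\dots,m, \tag{1}$$

by letting the energy change. Each violated constraint builds up a force, so every equilibrium is feasible. The question that remains is whether the network reaches an equilibrium. Their Lyapunov argument assumes that the multipliers stay bounded and that the trajectory stays in a region of positive damping. Their paper closes by raising the global problem.

One might hope for a test that identifies the problems on which the network succeeds. Failing that, one might hope for a time limit after which a run can safely be abandoned. For problems on bits, exhaustive search suggests that some such limit should exist. We prove that, in general, neither the test nor the limit exists.

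The cause is an effect that Platt and Barr noticed for contradictory constraints: the multipliers grow without bound. The same growth can occur when the constraints are consistent. Rapidly growing multipliers then act as a clock, and slowly growing ones act as an unlimited memory.

Section 2 describes the analog and two-state networks and reviews earlier work. Section 3 states the results and puts counter machines into a convenient form. Section 4 proves the result for analog neurons, and section 5 proves the result for satisfiability.

## 2. Multiplier Networks

This section defines the two networks and compares them with other dynamical systems that compute.

### 2.1. Analog Neurons

The modified differential multiplier method (MDMM) is

$$\dot x=-\nabla f-\sum_\alpha(\lambda_\alpha+c\,g_\alpha)\nabla g_\alpha,\qquad \dot\lambda_\alpha=\kappa\, g_\alpha. \tag{2}$$

Here $c\ge0$ is the penalty strength. The gain $\kappa>0$ accounts for the scaling of the constraints in [1]. The basic method (BDMM) has $c=0$.

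These equations descend from the work of Arrow, Hurwicz and Uzawa [2] and from the method of multipliers [3]. They are now also studied as feedback controllers [4], and convergence with a fixed penalty remains an active subject [5].

### 2.2. Two-State Neurons

Let $x$ be a vector of bits. Let $g_\alpha(x)$ be 1 if $x$ violates clause $\alpha$ of a formula in conjunctive normal form, and 0 otherwise. Start with all weights $\lambda_\alpha=1$, and repeat the following step until the formula is satisfied.

> If flipping some bit strictly lowers $\sum_\alpha\lambda_\alpha g_\alpha(x)$, flip one such bit. Otherwise replace $\lambda$ by $\lambda+g(x)$.

We call such a flip *improving*, and we call an update of $\lambda$ a *tick*.

This is Morris's breakout algorithm [6], a basic form of the discrete Lagrangian method [7]. Morris gave a satisfiable example on which it oscillates forever. That example is the closest predecessor of section 5. It leaves open whether failure can be recognized, and how long success can take.

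### 2.3. Dynamical Systems that Compute

Turing machines can be simulated by recurrent networks with freely chosen weights [8], by piecewise constant flows [9], by polynomial differential equations [10], and by replicator dynamics [11]. Lyapunov stability of polynomial vector fields is undecidable [12]. Two ideas below come from this literature: computing by straight motion between hyperplanes [9], and rounding errors away at each step [10].

The obstacle in equation (2) is that the vector field cannot be chosen freely. A multiplier is driven by $g_\alpha$ and pushes back with $\nabla g_\alpha$, so whatever writes to the memory also feels its force.

Networks with a fixed energy can perform space-bounded computations and can take exponential time [13, 14]. However, descent of a fixed energy on $N$ bits always stops within $2^N$ flips.

## 3. Multipliers as Counters

This section states the main results and describes the machine that both networks simulate.

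### 3.1. The Main Results

A counter machine has a finite program and finitely many nonnegative integer counters. Apart from the halting instruction, it has two kinds of instruction $I$:

- *Increment:* add one to a counter and go to $I'\ne I$.
- *Test:* if a counter is zero, go to $I'$; otherwise subtract one and go to $I''$.

We assume that the first instruction is not the halting instruction. It is undecidable whether a given program halts when started with zero counters. There is also a single program for which halting on a given input is undecidable [15].

A *spline* will mean a $C^2$ piecewise polynomial on $\mathbb R$, with finitely many rational knots and rational coefficients.

**Theorem 1.** *From a counter machine $M$, its input, and an integer $\Lambda\ge1$, one can compute splines $f,g_1,\dots,g_m$ as follows. The number $m$ depends only on the program, and $f''\ge1$. The constraints are bounded and have exactly one common zero $x^*$, at which $g'(x^*)\neq0$. For all $0<\kappa\le\Lambda$, $0\le c\le\Lambda$, $|\lambda(0)|\le\Lambda$, and every $x(0)\in\mathbb R$, the solution of (2) has these properties.*

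*(a) If $M$ halts, then $x(t)\to x^*$ and $\lambda(t)$ converges.*

*(b) If $M$ does not halt, then $x(t)$ is bounded, $\lambda(t)$ is unbounded, and $|g(x(t))|\ge1$ for all large $t$.*

**Theorem 2.** *From a counter machine $M$ one can compute, in polynomial time, a satisfiable formula with distinct clauses and the following property. Start the breakout algorithm with unit weights and all variables false, and choose among improving flips by any rule. The algorithm finds a satisfying assignment if and only if $M$ halts when started with zero counters.*

**Corollary.** *Fix $\kappa>0$ and $c\ge0$. For some fixed $m$, it is undecidable whether the MDMM solves a given feasible spline problem with $m$ constraints from every $x(0)$, with $\lambda(0)=0$. Termination of the breakout algorithm from the start in Theorem 2 is undecidable on satisfiable formulas. On successful runs, no computable function of the problem bounds the last time at which $|g|\ge1$ in the first case, or the number of ticks in the second.*

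The first two statements follow from the theorems. For the third, both simulations spend at least a fixed time with $|g|\ge1$ on each scan of the machine defined next. A computable time limit would therefore bound the running time of every halting $M$.

### 3.2. A Token Machine

A *token machine* has cells $1,\dots,Q$, which hold an integer vector $v$. It also has vectors $a_j=(a_{ij})\in\{-1,0,1\}^Q$ with $a_{jj}=-1$. A *scan* visits the cells in order. If $v_j=1$ when cell $j$ is visited, the cell *fires*, and $a_j$ is added to $v$.

**Lemma 1.** *From $M$ and its input one can construct a token machine and an initial vector $v^0$ such that all entries of $v$ stay at most 1, and cell $Q$ eventually fires if and only if $M$ halts. Whenever cell $Q$ is visited, $v_Q\in\{0,1\}$. The $a_j$ depend only on the program, and zero input gives $v^0=(1,\dots,1)$.*

*Proof.* Give each instruction $I$ a cell $[I]$. Place the halting cell last, with $a_Q=-e_Q$. Each test has two more cells, $[I]_0$ and $[I]_+$, which directly follow $[I]$ in that order. The cell $[I]_0$ is a *copy* of the tested counter and holds minus its value.

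Between instructions, the current instruction cell holds 1, and every other cell that is not a copy holds 0. Besides lowering itself, a firing cell acts as follows.

- An increment cell $[I]$ lowers all copies of its counter and raises $[I']$.
- A test cell $[I]$ raises $[I]_0$ and $[I]_+$.
- The cell $[I]_0$ lowers $[I]_+$ and raises $[I']$.
- The cell $[I]_+$ raises $[I'']$ and all copies of the counter other than $[I]_0$.

After a test cell fires, $[I]_0$ fires if the counter was zero, and $[I]_+$ fires otherwise. In either case the description above is restored.

Finally, put an extra cell first. It lowers every cell except that of the first instruction. Let $v^0$ be 1 minus the input on the copies, and 1 elsewhere. The extra cell fires once and produces the starting configuration. Until $M$ halts, each scan executes between 1 and $Q$ instructions. ∎

## 4. Why the Analog Network Computes

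This section proves Theorem 1. Rescale time, so that equation (2) becomes

$$\kappa\dot x=-f'-(\lambda+cg)\cdot g',\qquad \dot\lambda=g. \tag{3}$$

Think of $x$ as a bead on a wire. One constraint, $p$, has a large multiplier $T$ and bends the wire into a staircase. On each landing the slope of $p$ vanishes, so the small multipliers decide how long the bead waits. While it waits, they change at nearly constant rates, and this performs arithmetic. A second constraint, $q$, tilts the wire and returns the bead to the top.

The construction has a parameter $F$, a large fourth power of an integer. Constants $C$, and those implied by $O(\cdot)$, are computable from $M$, its input and $\Lambda$. They do not depend on $F$, on $x(0)$, or on the number $n$ of completed scans. We choose $F$ last.

### 4.1. The Program

The registers are

$$r=(S,z,u,s,b_1,\dots,b_Q).$$

Here $S-F$ is the multiplier of $q$. Every other register is the multiplier of its own *data constraint*. The register $u$ is a unit, $s$ is scratch space, and $z$ is used to cancel $S$. The register $b_j$ stores $(1-v_j)u$, with relative error

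$$E=\max_j|b_j/u-(1-v_j)|.$$

A *gate* is a pair of vectors $(\ell,w)$ with $\ell\cdot w<0$. It acts by

$$r\mapsto r+\tau w,\qquad \tau=\frac{\max(\ell\cdot r,\,0)}{|\ell\cdot w|}. \tag{4}$$

We use three elementary gates. In the table, $e_s$ is the coordinate vector of $s$, $X$ is a linear form in $(u,b)$, and $d$ is a vector in those coordinates.

| Gate | $\ell\cdot r$ | $w$ | Effect |
|---|---|---|---|
| raise$(X)$ | $X-s$ | $e_s$ | $s$ becomes $\max(s,X)$ |
| cap | $s-u$ | $-e_s$ | $s$ becomes $\min(s,u)$ |
| pour$(d)$ | $s$ | $d-e_s$ | if $s\ge0$, adds $sd$ and empties $s$ |

The *inner program* has two parts.

1. For $j=1,\dots,Q-1$: raise$(2u-3b_j)$, cap, pour$(-\sum_i a_{ij}e_{b_i})$.
2. For $X=b_1,\dots,b_Q,u$ in turn: raise$(X)$, pour$(e_X)$.

Let $J=5Q+2$, and let $x_i=2(i-J)+1$ for $0\le i\le J$. Thus $x_J=1$, and the other $x_i$ are negative. The full program consists of $J$ gates $(\ell_i,w_i)$.

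- Gate 1 has $\ell\cdot r=S-z+4u$ and $w=x_1(e_S-3e_z)$.
- Gate 2 has $\ell\cdot r=S+z$ and $w=x_2e_S$.
- Gates $i=3,\dots,J-1$ are the inner program, with $S+z$ added to $\ell\cdot r$ and $x_i(e_S-e_z)$ added to $w$.
- Gate $J$ has $\ell\cdot r=S+2z+2b_Q-u$ and $w=e_S-e_z$.

In every gate, the $S$-component of $w_i$ is $x_i$, and that of $\ell_i$ is 1.

**Lemma 2.** *Let $v$ be the token vector after $n$ scans without halting. Suppose that $(n+1)/u$ is positive and sufficiently small, and that*

$$S=O(1),\qquad s=O(1),\qquad |z|\le2u,\qquad E\le1/5. \tag{5}$$

*Apply the $J$ gates, each with an additive error $O(1)$, and advance $v$ through cells $1,\dots,Q-1$. Then $u$ becomes $2u+O(1)$, and $E$ increases by at most $O((n+1)/u)$. At the end, $s$ and $S+z$ are $O(1)$, with bounds independent of the constants in (5). In terms of the new values, $u/3\le S\le5u/3$ if $v_Q=0$, and $S\le-u/3$ if $v_Q=1$.*

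*Proof.* All equalities and inequalities between registers in this proof hold up to $O(1)$.

Gate 1 changes $(S,z)$ to $(-u+z/4,\ 3u+z/4)$. The sum of these is at least $u$. Gate 2 therefore gives $S=-z\le-5u/2$. Later gates preserve $S+z=0$, so gates $3,\dots,J-1$ perform the inner program. They do not increase $S$, because their $x_i$ are negative.

If $v_j=1$, then $2u-3b_j\ge5u/4$, and raise followed by cap gives $s=u$. If $v_j\le0$, then $2u-3b_j\le-u/4$, and $s$ stays zero. Hence pour subtracts $ua_j$ from $b$ exactly when cell $j$ fires.

The second part doubles $u$ and replaces $b_j$ by $b_j+\max(b_j,0)$. A negative $b_j$ must represent zero, so this does not increase $E$. Since $|v_j|=O(n+1)$, the additive errors contribute $O((n+1)/u)$ to $E$. The last raise makes $s$ positive and the last pour empties it, whatever its earlier value.

Finally, gate $J$ replaces $S$ by $\max(S,\,2b_Q-u)$. Beforehand $S\le-u$ for the new $u$, and $E\le1/4$. The bounds on $S$ follow. ∎

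### 4.2. The Constraints

Let $L=1000(J+2)$ and $x^*=2L$. Write $\psi=-p'$. Let $\phi$ be the vector formed by $q$ and the data constraints, so that $\dot r=\phi(x)$ and $\dot T=p(x)$. Choose splines, constant on each side of a bounded interval, with these properties.

1. We have $p>0$ except at $x^*$, and $L/3\le p\le11L/30$ on $[x_0-4,L]$.
2. We have $\psi=4$ on $[x_0-4,x_0-1]$. On $[x_0-1,L+1]$, $\psi$ is positive except at $x_0,\dots,x_J$ and $L$. Near each of these points it equals the squared distance to that point.
3. We have $\psi\le1$ on $[x_0,L-2]$, and $\psi\le2=\psi(L-1)$ on $[L-2,L]$.
4. We have $q(x)=x$ on $[x_0-4,L+1]$.
5. On $[L+1,x^*-1]$ we have $\psi\ge1/4$ and $-2\le q'\le1$. On $[x^*-1,x^*+1]$ we have $p=(x-x^*)^2$ and $q=x-x^*$.
6. We have $\phi(x_i)=w_i$ and $\phi'(x_i)=\ell_i$ for $1\le i\le J$.
7. The data constraints vanish on $[x_0-1,x_0+1]$ and on $[2,\infty)$. For $x\le x_0-1$ they equal $F^{-3/4}\chi(x)r^0$. Here $0\le\chi\le1$, $\chi=1$ for $x\le x_0-2$, and $r^0$ has entries $z=s=0$, $u=1$, $b_j=1-v_j^0$.

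These requirements are compatible. Taking $\psi\le1/100$ on $[3,L-3]$ keeps the fall of $p$ over $[x_0-4,L]$ below $L/30$. On $[L+1,x^*-1]$, the required average slopes of $p$ and $q$ are close to $-1/3$ and $-1$. Property 6 agrees with property 4 by the choice of gates. Rational Hermite interpolation supplies the pieces. Only the factor in property 7 depends on $F$.

Define the objective by

$$f'(x)=x+F\eta(x),\qquad \eta(x)=1-2(x_0-3-x)_+^3+(x-x^*-1)_+^3. \tag{6}$$

Since $\eta$ is nondecreasing, $f''\ge1$. Solutions exist for all time, because $g$ and $g'$ are bounded and $f'$ is restoring. The multiplier $T$ never decreases. On $[x_0-3,L+1]$ the equations are

$$\kappa\dot x=T\psi(x)-r\cdot\phi'(x)+O(1),\qquad \dot r=\phi(x),\qquad \dot T=p(x). \tag{7}$$

On the parts of this interval where the data constraints vanish, $r\cdot\phi'=S$.

### 4.3. Passing a Gate

**Lemma 3.** *Let $1\le i\le J$, and let $R$ be sufficiently large. Suppose $x=x_i-1$, $|r|=O(R)$ and $T\ge R^3$. Then $x$ leaves $[x_i-1,x_i+1]$ through its right end. By then $r$ has changed according to gate $i$, with an error $O(1)$.*

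*Proof.* Start the time at zero, put $\xi=x-x_i$, and let $\tau=O(R)$ be given by (4). Follow the solution until it leaves the interval or until time $\tau+R$, whichever comes first. During this period $|r|=O(R)$. At the left end $T\psi$ dominates the other forces, so $x$ cannot leave there.

Integrating (7) gives $\int T\psi\,dt=O(R^2)$. Since $\psi\ge\xi^2/C$ on the interval, $\int\xi^2dt=O(1/R)$. The Cauchy–Schwarz inequality gives $\int|\xi|\,dt=O(1)$. As $\phi(x)=w_i+O(|\xi|)$, it follows that

$$r(t)=r(0)+t\,w_i+O(1). \tag{8}$$

Also $\phi'(x)=\ell_i+O(|\xi|)$, so

$$\kappa\dot x\ \ge\ T\xi^2/C-CR|\xi|-\ell_i\cdot r-C\ \ge\ -\ell_i\cdot r-O(1).$$

By (8), we have $\dot x\ge1$ from time $\tau+O(1)$ onward. Thus the bead leaves by time $\tau+O(1)$, which is less than $\tau+R$.

When the bead first reaches $x_i$, we have $\psi=0$ and $\dot x\ge0$. Hence $\ell_i\cdot r\le C$ at that moment. By (8), at least $\tau-O(1)$ time has passed. The exit time is therefore $\tau+O(1)$, and (8) completes the proof. ∎

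### 4.4. One Scan per Lap

Say that *lap $n$ begins* when $x=x_0+1$, conditions (5) hold, and

$$T\ge64^{n+1}F,\qquad (3/2)^nu_0\le u\le3^nu_0, \tag{9}$$

where $F^{1/4}/C\le u_0\le2F^{1/4}$. With $R=4^nF^{1/4}$, these conditions give $|r|=O(R)$ and $T\ge R^3$.

**Discharge.** The following calculation is used twice. Suppose $x\le x_0$ and $S=S_1$ is large. Suppose also that, until $x$ reaches $x_0+1$, it stays above $x_0-4$ and the data constraints exert a force $O(1)$.

During this period $S$ falls at a rate between $1$ and $2J+3$, and $\kappa\dot x\ge-S-O(1)$. The bead cannot cross $x_0$ until $S\le C$, because $\psi(x_0)=0$. Once $S\le-C$, it moves with $\dot x\ge1$. It therefore reaches $x_0+1$ within time $S_1+O(1)$, with $S=O(1)$. Meanwhile $T$ gains at least

$$\frac{L}{3(2J+3)}\,(S_1-O(1))\ge100\,S_1. \tag{10}$$

**Starting.** For $t\le1$, all multipliers are $O(1)$. Outside $[x_0-4,x_0-2]$, the bead moves toward that interval with $\kappa|\dot x|\ge F|\eta|/2$. The integral of $1/|\eta|$ outside the interval is finite. So the bead arrives within time $O(1/F)$, whatever $x(0)$ is, and then $S=F+O(1)$.

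The force at $x_0-4$ is $4T+2F-S+O(1)$, which stays positive as $S$ falls. The force at $x_0-2$ is $4T-S+O(1)$, which stays negative for a time $F/C$. For $t\le2F$, the data constraints exert a force $O(F^{-1/2})$. The discharge calculation therefore applies, and gives $T\ge64F$.

At its end, the data registers equal

$$r^0F^{-3/4}\int\chi\,dt+O(1),\qquad\text{where}\quad F/C\le\int\chi\,dt\le F+O(1).$$

Thus lap 0 begins, with $E=O(1/u_0)$.

**Computing.** Suppose lap $n$ has begun. By Lemma 3, the bead passes through the $J$ gates and reaches $x=2$. Lemma 2 describes the registers. Assume for now that $v_Q=0$, so that $u/3\le S=O(R)$.

**Recharging.** On $[2,L-1]$ we have $\psi\ge1/C$, so the bead reaches $L-1$ in time $O(1)$. It cannot cross $L$, where the force is $-S+O(1)<0$. It cannot return across $L-1$ until $S\ge2T-O(1)$.

On $[L-2,L]$ we have $2.7\le\dot S/\dot T\le3$. Consequently $S\le3T$, and $S-1.9T$ increases. If the bead remained in this interval, $S-2T$ would tend to infinity and force it out to the left. It therefore reaches $L-2$, with $1.9T\le S\le3T$. The data registers do not change during recharging.

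**Returning.** On $[x_0,L-2]$ we have $\kappa\dot x\le T-S+O(R)\le-T/2$. The bead reaches $x_0$ in time $O(1/T)$, and all multipliers change by $O(1/T)$. Thus $1.8T\le S\le3.1T$.

From then until it reaches $x_0+1$, the bead cannot cross $x_0-1$, where the force $4T-S+O(1)$ is positive. So the data registers stay fixed. The discharge calculation brings the bead to $x_0+1$ with $S=O(1)$, and multiplies $T$ by more than 64.

The accumulated relative error is at most

$$\frac{C}{u_0}\sum_{n\ge0}(n+1)(2/3)^n,$$

which is less than $1/5$ for large $F$. The other conditions in (5) and (9) follow from Lemma 2. Hence lap $n+1$ begins.

If $M$ does not halt, the laps continue forever. The bead stays in $[x_0-1,L]$, where $\dot T=p\ge L/3$. This proves part (b).

### 4.5. Stopping

Suppose instead that $v_Q=1$ when the bead reaches $x=2$. Then $S\le-u/3$. The force on $[2,L+1]$ is at least $-S-O(1)$, so the bead crosses this interval in time $O(1/u)$. On $[L+1,x^*-1]$,

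$$\kappa\dot x=T\psi-F(1-q')-Sq'+O(1)\ge T/4-3F-O(R)\ge T/8.$$

The bead therefore reaches $x^*-1$ with $S=O(R)$.

Put $\xi=x-x^*$ and $\sigma=S+x^*$. For $|\xi|\le1$, the data registers are constant, and

$$\kappa\dot\xi=-(1+2T+c+2c\xi^2)\,\xi-\sigma,\qquad\dot\sigma=\xi,\qquad\dot T=\xi^2. \tag{11}$$

The energy $V=\kappa\xi^2+\sigma^2$ satisfies $\dot V\le-2\xi^2$. Hence $\sigma$ remains $O(R)$, and the force points inward at $\xi=\pm1$.

It follows that $\int\xi^2dt<\infty$, so $T$ converges. Then $\dot\xi$ is bounded, which gives $\xi\to0$. Since $V$ converges, so does $\sigma$. This proves part (a), and Theorem 1. ∎

A stronger penalty does not make the problems in part (b) globally convergent over all initial multipliers. Keep the problem fixed, take any $\kappa>0$ and $c\ge0$, and let $F'$ be sufficiently large. Start with $x\in(x_0-1,x_0)$, $T>F'$, $2T<S<3T$, and the data registers within distance 1 of $(F')^{1/4}r^0$. On $[x_0-1,L]$, the number $F$ enters only through the definition of $S$. The lap argument therefore applies with $F'$ in place of $F$, and the network fails on this open set of initial states.

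## 5. Satisfiability

This section proves Theorem 2. Apart from the token machine, its notation is independent of section 4.

Clauses allow less freedom than splines. A clause gains weight only while it is violated, so a clause that always holds cannot resist growing forces. We therefore use many copies of each restraining clause. A clock arranges for them to be violated one at a time, and later applies them together.

### 5.1. The Formula

Take the token machine of Lemma 1 with zero input. Add a cell 0, which is never scanned and starts at 1. Put $a_{0j}=-a_{Qj}$ for $1<j<Q$, and $a_{01}=a_{0Q}=0$. After cell 1 has fired, $v_0=1-v_Q$ until cell $Q$ fires.

The *work bits* are $y_0,\dots,y_Q,d,h_1,h_2$. There is also a *clock bit* $x_k$ for each *phase* $k\in\mathbb Z/K$. For a clause $D$ on work bits and a set $A$ of phases, write

$$D[A]=D\vee\bigvee_{l\notin A}x_l. \tag{12}$$

When only $x_k$ is on, this clause imposes $D$ if $k\in A$, and is satisfied otherwise. Set

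$$N=27Q(Q+1),\qquad \gamma=13(3Q+10)N.$$

**Phases.** The number $K$ is even, and the even phases are *idle*. The odd phases are, in order,

$$\mathrm{set}_1,\ \mathrm{run}_1,\ \dots,\ \mathrm{set}_Q,\ \mathrm{run}_Q,$$

followed by the *charging phases* defined below. Write $k^*=\mathrm{run}_Q$.

Each odd phase has a *pattern*, which is an assignment of the work bits. In $\mathrm{set}_j$ and $\mathrm{run}_j$, the pattern has $y_i=1$ exactly when $a_{ij}=1$, and $d=h_1=h_2=0$. The *free* bits in $\mathrm{run}_j$ are $y_j$ and $d$. In $\mathrm{run}_Q$, the bits $y_0,h_1,h_2$ are also free. No bits are free in the other odd phases.

**Springs.** A *spring* is a clause on work bits, together with a set of phases that use it.

| Spring | Phases that use it | Number of charging phases |
|---|---|---|
| each literal of a work bit | odd phases whose pattern satisfies it and in which its bit is not free | $N$ |
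| $y_j\vee\bar d$, for $1\le j\le Q$ | $\mathrm{run}_j$ | $N$ |
| $y_0\vee\bar h_i$, for $i=1,2$ | $k^*-1,\ k^*,\ k^*+1$ | $40\gamma$ |

Each spring $D$ has its own charging phases. Their pattern violates $D$ and sets all other work bits to zero. For each such phase $l$, the formula contains $D[\{l\}\cup A]$, where $A$ is the set of phases that use $D$. We call this the *own clause* of $l$.

Put the charging phases with $h_1=1$ first, and those with $h_2=1$ last. There are at least $80\gamma$ charging phases, so $K\ge160\gamma$.

**Clock clauses.** The own clause of a phase $k$ that is not a charging phase is $\bigvee_{l\ne k}x_l$. Every phase $k$ also has $3\gamma$ clauses

$$B_{k,i}=\begin{cases}\bar x_k\vee x_{k+1}\vee x_{k+1+i},&1\le i<\gamma,\\ \bar x_k\vee x_{k+1+i},&\gamma\le i\le3\gamma.\end{cases} \tag{13}$$

For $k=k^*$ only, append $h_1$ to the own clause and to the $B_{k,i}$ with odd $i$. Append $h_2$ to those with even $i$.

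**Memory clauses.** With the convention $\mathrm{run}_0=\mathrm{run}_Q$, each cell $i=0,\dots,Q$ has two clauses:

$$\begin{aligned}P_i^+&=(d\vee\bar y_i)\big[\{\mathrm{run}_i\}\cup\{\mathrm{run}_j:a_{ij}=1\}\big],\\ P_i^-&=(d\vee y_i)\big[\{\mathrm{run}_i\}\cup\{\mathrm{run}_j:a_{ij}=-1\}\big].\end{aligned} \tag{14}$$

Their weights store the token vector:

$$v_i=1+\lambda(P_i^+)-\lambda(P_i^-). \tag{15}$$

Unit weights give the correct initial vector.

The clauses are distinct, and the formula has polynomial size. It is satisfied by turning on $x_{k^*},y_0,y_Q,d,h_1,h_2$ and nothing else. We start with only $x_1$ on. Replacing $x_1$ by its negation throughout makes this the all-false start.

### 5.2. The Clock

Let $n_l$ be one plus the number of ticks spent in phase $l$. We prove the following description by induction on the steps of the algorithm, until cell $Q$ is visited with $v_Q=1$.

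1. During phase $k$, only $x_k$ is on. The work bits settle after at most one tick. Afterwards, only the $B_{k,i}$ and the own clause are violated.
2. Ticks continue until $n_k=3n_{k+1}+1$. Then $x_{k+1}$ turns on, and $x_k$ turns off.
3. Each $B_{l,i}$, and the own clause of $l$, has weight $n_l$.
4. The bits $h_1,h_2$ are never both on. They and $y_0$ are off in phases $k^*-1,k^*,k^*+1$.

This subsection checks the clock bits, and the next checks the work bits.

Let $m_t$ be the final value of $n_k$ in the $t$-th phase of the run, with $m_t=1$ for $t\le0$. Then $m_t=3m_{t+1-K}+1$. This sequence is nondecreasing, and applying the recurrence at most twice gives $m_t\le13m_{t-K}$. With $\nu=m_{t-K}$, the current phase therefore has

$$\nu\le n_l\le13\nu\quad\text{for all } l,\qquad n_k\le n_{k+1}\le n_{k+2}\quad\text{on entry}. \tag{16}$$

Each memory clause has weight at most $13Q\nu$, so their total weight is less than $N\nu$.

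Call the memory clauses and the copies of the first two kinds of spring *light*. The light clauses, together with any three clock clauses or own clauses, weigh less than $(\gamma-2)\nu$. A copy of the third kind of spring is violated only in its own charging phase.

**Turning off $x_k$ when it alone is on.** This gains at most $39\gamma\nu$. It violates the own clause of every other idle phase, at a cost of at least $(80\gamma-1)\nu$. So it is not improving.

**Turning on $x_l$, for $l\ne k,k+1$.** Among the $B_{l,i}$ with $i\ge\gamma$, there are at least $\gamma$ of each parity, and at most two contain a clock bit that is already on. Thus the cost is at least $(\gamma-2)\nu$, even when $l=k^*$ and one $h_i$ is on. The gain comes from light clauses and at most three others, so it is smaller.

There is one exceptional case. If $x_k$ and $x_{k+1}$ are both on and $l=k+2$, there is a further gain of $(\gamma-1)n_{k+1}$. The cost is then $3\gamma n_{k+2}$, which still exceeds the gain by (16).

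**Turning on $x_{k+1}$.** The cost is $3\gamma n_{k+1}$. The gain is at most $\gamma n_k$ plus the weight of the light clauses. Before the second tick of the phase, $n_k\le n_{k+1}+1\le2n_{k+1}$, so the flip is not improving. After the work bits settle, the gain is exactly $\gamma n_k$. The flip first becomes improving at $n_k=3n_{k+1}+1$.

**Completing the step.** With both bits on, only $B$-clauses are violated. Undoing the last flip is not improving. These clauses contain a work bit only if $k^*\in\{k,k+1\}$. In that case, turning on $h_i$ gains at most $39\gamma\nu$ and costs at least $40\gamma\nu$ in springs.

Turning off $x_k$ gains $(2\gamma+1)n_k$. It costs at most the weight of the light clauses and the own clause of $k+1$. It is therefore the only improving flip, and phase $k+1$ begins without a tick.

### 5.3. The Work Bits

In an idle phase, no violated clause contains a work bit, so the work bits do not move.

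In a set phase or a charging phase, springs pull each bit toward the pattern with weight at least $N\nu$. Only the own clause, of weight at most $13\nu$, can oppose them. Each bit that differs from the pattern therefore flips once, before any tick. The order of the charging phases prevents $h_1$ and $h_2$ from being on together.

Phase $\mathrm{run}_j$ starts at its pattern, which was prepared in $\mathrm{set}_j$. Every bit that is not free stays fixed, since its spring outweighs all memory clauses. For the same reason, $d$ stays off while $y_j=0$. By (15), turning on $y_j$ changes the energy by $v_j-1$.

If $v_j\le0$, then $y_j$ turns on at once. If $v_j=1$ and $j<Q$, no flip is improving, and a tick occurs. The violated memory clauses are exactly the $P_i^+$ with $a_{ij}=1$ and the $P_i^-$ with $a_{ij}=-1$. The tick therefore adds $a_j$ to $v$. Now $v_j=0$, and $y_j$ turns on.

In either case, the only improving flip is then to turn on $d$. This satisfies all memory clauses for the rest of the phase. Thus $\mathrm{run}_j$ performs the visit to cell $j$.

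It remains to examine the extra free bits in $\mathrm{run}_Q$. While $y_0=0$, turning on $h_i$ gains at most $13(3\gamma+1)\nu$ and costs at least $40\gamma\nu$, so it is not improving. Turning on $y_0$ changes the energy by $v_0-1=-v_Q$ while $d=0$, and by zero when $d=1$. If $v_Q=0$, these three bits therefore stay off.

This completes the induction. If $M$ never halts, the clock runs forever, and some $B$-clause is always violated.

If $M$ halts, phase $\mathrm{run}_Q$ is eventually entered with $v_Q=1$. The only improving flip turns on $y_0$. This releases $h_1$ and $h_2$, which turn on in either order and satisfy all remaining clock clauses. The estimates of section 5.2 continue to hold the clock bits in place.

One tick then occurs, on $P_Q^-$ and $P_0^+$. The springs $y_0\vee\bar h_i$ keep $y_0$ on. Finally $y_Q$ and $d$ turn on, which gives the satisfying assignment of section 5.1. This proves Theorem 2. ∎

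## 6. Conclusions

Multiplier neurons remove the infeasible equilibria of the penalty method, and they also give the network unbounded memory. For the classes treated here, no effective criterion for convergence is both necessary and sufficient. Boundedness of the multipliers, which the Lyapunov argument of [1] assumes, is itself undecidable.

Neither simulation stores its input in the exact digits of a real initial state. The analog simulation works from every initial position and from a whole ball of initial multipliers. The two-state simulation uses integers and works for every choice of improving flips.

These are worst-case results. Theorem 1 uses piecewise polynomials and more constraints than neurons, so it does not conflict with theorems that assume independent constraint gradients. Theorem 2 uses long clauses and a specified starting assignment.

Both constructions depend on multipliers that can grow without limit. They do not cover methods that clip or decay their multipliers. We also leave open whether convergence is undecidable for the continuous clause networks of [16, 17].

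## References

1. J. C. Platt and A. H. Barr, Constrained differential optimization, *Neural Information Processing Systems* (1987).
2. K. J. Arrow, L. Hurwicz and H. Uzawa, *Studies in Linear and Non-Linear Programming*, Stanford University Press (1958).
3. M. R. Hestenes, Multiplier and gradient methods, *J. Optim. Theory Appl.* 4 (1969); M. J. D. Powell, A method for nonlinear constraints in minimization problems, in *Optimization*, Academic Press (1969).
4. V. Centorrino, R. Hoteit, E. C. Balta and J. Lygeros, A unified control-theoretic framework for saddle-point dynamics in constrained optimization, arXiv:2604.09252 (2026).
5. B. Liu, K. Deng, Z. Wang and Z. Wen, A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates, arXiv:2608.19847 (2026).
6. P. Morris, The breakout method for escaping from local minima, *AAAI* (1993).
7. Y. Shang and B. W. Wah, A discrete Lagrangian-based global-search method for solving satisfiability problems, *J. Global Optim.* 12 (1998).
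8. H. T. Siegelmann and E. D. Sontag, On the computational power of neural nets, *J. Comput. System Sci.* 50 (1995).
9. E. Asarin, O. Maler and A. Pnueli, Reachability analysis of dynamical systems having piecewise-constant derivatives, *Theoret. Comput. Sci.* 138 (1995).
10. D. S. Graça, M. L. Campagnolo and J. Buescu, Computability with polynomial differential equations, *Adv. Appl. Math.* 40 (2008).
11. G. P. Andrade, R. Frongillo and G. Piliouras, No-regret learning in games is Turing complete, *ACM Conference on Economics and Computation* (2023).
12. M. Korda, Lyapunov stability of polynomial vector fields is undecidable, arXiv:2609.22058 (2026).
13. A. A. Schäffer and M. Yannakakis, Simple local search problems that are hard to solve, *SIAM J. Comput.* 20 (1991).
14. J. Šíma and P. Orponen, Continuous-time symmetric Hopfield nets are computationally universal, *Neural Computation* 15 (2003).
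15. M. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall (1967).
16. M. Nagamatu and T. Yanaru, On the stability of Lagrange programming neural networks for satisfiability problems of propositional calculus, *Neurocomputing* 13 (1996).
17. M. Ercsey-Ravasz and Z. Toroczkai, Optimization hardness as transient chaos in an analog approach to constraint satisfaction, *Nature Physics* 7 (2011).
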